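# THE TRADE-OFF BETWEEN SWEEPS AND SYNCHRONIZATIONS IN PARALLEL ASYNCHRONOUS SOR FOR THE SYMMETRIC POSITIVE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** In Thompson's asynchronous successive overrelaxation (ASOR) algorithm, each processor sweeps several times over its own variables, and one line search combines the results. For a solvable symmetric positive semidefinite linear complementarity problem, we prove that the iterates converge linearly to a solution for arbitrary, even unbounded, sweep counts. We then give a rule by which each processor selects one of its first $k$ sweeps, and bound the number of synchronizations by a sum of three terms. The term governed by the overall conditioning falls like $1/k$, and eventually like $1/k^2$ if the diagonal blocks are positive definite. Two-processor examples with equal sweep counts show that, in a stated range of the constants, two of the terms cannot be improved. The third can be dropped near a strictly complementary limit. For a positive definite matrix of order $n$ with unit diagonal and least eigenvalue $\mu$, the rule with suitable $k$ needs $O(n^{4/3}/\mu)$ sweeps per digit of accuracy on one processor. The worst case of the Gauss–Seidel method has order $n^2/\mu$.

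**Key Words:** Parallel algorithms, SOR, linear complementarity problem, line search, rate of convergence

**Abbreviated Title:** Sweeps and Synchronizations in ASOR

## 1. INTRODUCTION

We study a parallel successive overrelaxation (SOR) method for the linear complementarity problem (LCP)

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z(Mz+q)=0,$$

with $M\in\mathbb R^{n\times n}$ symmetric and $q\in\mathbb R^n$. Its solutions are the stationary points of $f(z)=\frac12 zMz+qz$ on the nonnegative orthant.

Serial SOR for this problem was analyzed in [Mangasarian77]. The parallel method GPSOR of [Mangasarian & De Leone88] makes one sweep in each block of variables and then a line search. The ASOR algorithm of [Thompson87] allows several sweeps between line searches. Thompson proved that its accumulation points solve the LCP when $M$ is positive semidefinite, and asked for a better criterion for the number of sweeps. Her theorem gives no rate, so it does not say what the additional sweeps achieve.

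Later work supplies rates in two ways. Error bounds give linear convergence of splitting and feasible descent methods, for singular and even indefinite matrices [Luo & Tseng92], [Luo & Tseng93]. Global rates for convex problems are in [Wang & Lin14]. These estimates do not improve with the number of inner sweeps.

The second way assumes that each block problem is solved exactly [Tai & Xu02], or to a prescribed relative accuracy [Smith et al.18], [Lee & Chang20]. The last paper, which combines block solves with a line search, is the closest to ours. With the usual linear rate of SOR inserted for the block problems, this line of argument bounds the synchronizations per digit of accuracy by a multiple of

$$\frac{\nu}{\beta}\Big(1+\frac{\sigma^2}{k\gamma\eta}\Big). \tag{1.1}$$

Here $k$ is the number of sweeps, and $\gamma,\sigma$ are constants of the SOR splitting. If $M$ is positive definite with block diagonal part $B$, then $\mu$ and $\eta$ are the least eigenvalues of $M$ and $B$, while $\beta$ and $\nu$ are the extreme eigenvalues of $B^{-1}M$. General definitions are given below.

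We let each processor report, among its first $k$ sweeps, the one that most decreases the *linearization* of $f$. For solvable positive semidefinite problems we obtain, in place of (1.1),

$$\nu\Big(\frac1\beta+\frac{\sigma^2}{k\mu(\gamma+k\eta)}+\frac{\sigma}{\sqrt{\gamma(\gamma+k\eta)}}\Big). \tag{1.2}$$

This is finite for singular blocks, where $\eta=0$. For positive definite $M$ we have $\mu\ge\beta\eta$, so (1.2) is never of larger order than (1.1). Once $k\eta>\gamma$, its middle term falls like $1/k^2$. Multiple sweeps can therefore save arithmetic as well as communication.

Our claims concern ASOR with its cyclic sweeps and line search unchanged. Separate bounds for inner and outer work are known for other methods [Lan16]. The worst case of Gauss–Seidel found in [Sun & Ye21] can also be avoided, with better bounds than ours, by randomizing the coordinates [Nesterov12] or by extrapolating gradients [Song & Diakonikolas23].

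Section 2 recalls ASOR. Section 3 develops estimates for multiple sweeps. Section 4 gives the sweep rule and the convergence theorems, and Section 5 gives lower bounds.

A word on notation. We write $xy$ for the scalar product, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_B=(xBx)^{1/2}$ for positive semidefinite $B$. The vector $x_+$ is the positive part of $x$, and $x_J$ is the subvector indexed by $J$. A sequence converges R-linearly if its error is bounded by a decreasing geometric sequence.

## 2. THE ASOR ALGORITHM

Let $I_1,\dots,I_p$ be a consecutive partition of $\{1,\dots,n\}$, with one block for each processor. Let $B$ be the block diagonal matrix with blocks $M_{I_jI_j}$, and let $K$ be the strictly lower triangular part of $B$. Given a positive diagonal matrix $E$ and $\omega>0$, put

$$Q=K+(\omega E)^{-1}.$$

Throughout, $\gamma>0$, $\sigma\ge0$ and $\nu\ge1$ are numbers such that

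$$y(Q-\tfrac12B)y\ge\gamma\|y\|^2\quad\forall y,\qquad \|Q-B\|\le\sigma, \tag{2.1}$$

$$B\ \text{ and }\ \nu B-M\ \text{ are positive semidefinite.} \tag{2.2}$$

The first inequality in (2.1) is Thompson's first condition on $\omega E$. Her second condition follows from it when $B$ is positive semidefinite. If $M$ has a positive diagonal $D$ and $E=D^{-1}$, then a suitable $\gamma$ exists for every $0<\omega<2$.

If $M$ is positive semidefinite, (2.2) holds with $\nu=p$, by the triangle inequality for $\|\cdot\|_M$ and the Cauchy–Schwarz inequality. It also holds, with some $\nu$, for every symmetric $M$ whose diagonal blocks are positive definite.

Given $z\ge0$, put $g=Mz+q$ and $x^0=0$. The displacement $x^m$ after $m$ sweeps is defined by

$$z+x^m=\Big(z+x^{m-1}-\omega E\big(g+Bx^{m-1}+K(x^m-x^{m-1})\big)\Big)_+. \tag{2.3}$$

Processor $j$ can compute $x^m_{I_j}$ without communication.

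**Algorithm 2.1 ASOR**

Choose $z^0\ge0$. For $i=0,1,\dots$, perform the following steps with $z=z^i$.

*Direction Generation.* Choose sweep counts $k_1,\dots,k_p\ge1$, which may depend on $i$, and set $d_{I_j}=x^{k_j}_{I_j}$. Stop if $d=0$.

*Step Generation.* Set $z^{i+1}=z+\lambda d$, where $\lambda$ minimizes $f(z+\lambda d)$ subject to $\lambda\ge0$ and $z+\lambda d\ge0$.

We count each iteration as one synchronization. We assume that the minimum exists, as it does whenever $f$ is bounded below on the orthant. For positive semidefinite $M$ the restriction $\lambda\ge0$ has no effect, because $gd<0$ by Lemma 3.1 below.

**Theorem 2.1.** *([Thompson87, Theorem 4.1]) For positive semidefinite $M$, ASOR stops at a solution of the LCP, or else all of its accumulation points are solutions.*

## 3. ESTIMATES FOR MULTIPLE SWEEPS

Fix $z\ge0$ and define

$$h(x)=gx+\tfrac12xBx,\qquad u^m=x^m-x^{m-1},\qquad s_m=-gx^m,\qquad s=-gd.$$

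Equation (2.3) is equivalent to

$$w^m:=g+Bx^m+(Q-B)u^m\ge0,\qquad z+x^m\ge0,\qquad w^m(z+x^m)=0. \tag{3.1}$$

The analysis behind (1.1) measures progress by $-h(d)$. We use the larger quantity $s=-h(d)+\frac12\|d\|_B^2$. The line search recovers a fixed fraction of it.

**Lemma 3.1.** *(Descent)*

*(a) The following relations hold, both as written and in each block separately:*

$$h(x^{m-1})-h(x^m)\ge w^m(z+x^{m-1})+\gamma\|u^m\|^2, \tag{3.2}$$

$$s_m=-h(x^m)+\tfrac12\|x^m\|_B^2\ \ge\ w^1z+\gamma\sum_{l\le m}\|u^l\|^2+\tfrac12\|x^m\|_B^2. \tag{3.3}$$

*(b) If $d=0$, then $z$ solves the LCP. Otherwise $s>0$, and the step $\lambda$ of Algorithm 2.1 satisfies*

$$f(z)-f(z+\lambda d)\ge\max\Big\{\frac{s}{4\nu},\ \frac{\lambda s}{2}\Big\}. \tag{3.4}$$

**Proof:**

(a) Since $w^m=g+Bx^{m-1}+Qu^m$,

$$h(x^{m-1})-h(x^m)=-w^mu^m+u^m(Q-\tfrac12B)u^m .$$

By (3.1), $-w^mu^m=w^m(z+x^{m-1})\ge0$. This proves (3.2), and summation gives (3.3). The matrices involved are block diagonal, so the computation is valid in each block.

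(b) Apply (3.3) in block $j$ with $m=k_j$, and add over $j$:

$$s\ge\gamma\sum_j\sum_{m\le k_j}\|u^m_{I_j}\|^2+\tfrac12\|d\|_B^2. \tag{3.5}$$

If $d=0$, then $u^1=0$, and (3.1) says that $z$ solves the LCP. If $d\ne0$, then $s>0$ and $dMd\le\nu\|d\|_B^2\le2\nu s$. The feasible step $1/(2\nu)$ therefore decreases $f$ by at least $s/(4\nu)$.

At the minimizing step $\lambda>0$, the derivative $-s+\lambda\,dMd$ is nonpositive. Hence the decrease $\lambda s-\frac12\lambda^2dMd$ is at least $\lambda s/2$. ∎

We next bound $d$ independently of the sweep counts, even when the blocks are singular. For an index set $J$ and $e\in\mathbb R^{|J|}$, let

$$F_J(e)=\{y\in\mathbb R^n:\ y_J\ge0,\ \ (My+q)_J+e\ge0,\ \ y_J((My+q)_J+e)=0\}.$$

The graph of $F_J$ is a finite union of polyhedra. By [Robinson81], such a multifunction is locally upper Lipschitz. That is, there are $\varepsilon_0,C>0$ such that, whenever $\|e\|\le\varepsilon_0$ and $y\in F_J(e)$, some $y'\in F_J(0)$ satisfies $\|y-y'\|\le C\|e\|$.

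Put $w=(My+q)_J+e$ and $w'=(My'+q)_J$. Complementarity gives

$$0\le w'y_J\le w'y_J+wy'_J=-(w-w')(y-y')_J .$$

After enlarging $C$, we therefore have

$$\|y-y'\|\le C\|e\|,\qquad 0\le w'y_J\le C\|e\|^2. \tag{3.6}$$

**Lemma 3.2.** *(Uniform Bounds) There are $\varepsilon_1,C>0$, independent of $z\ge0$ and of the sweep counts, such that $s\le\varepsilon_1$ implies the following.*

*(a) $\|d\|\le C\sqrt s$.*

*(b) Some solution $y'$ of the LCP satisfies $\|z-y'\|\le C\sqrt s$ and $|f(z)-f(y')|\le Cs$.*

**Proof:**

The constant $C$ may change from line to line.

(a) Let $J=I_j$, and let $a$ be a vector supported on $J$. Then $aMa=aBa\ge0$. If $aMa=0$, then (2.2) gives $Ba=0$ and $(\nu B-M)a=0$, so $Ma=0$. Consequently

$$\|Ma\|^2\le C\,aMa\quad\text{for all }a\text{ supported on }J. \tag{3.7}$$

Fix $1\le m\le k_j$. Let $y$ equal $z+x^m$ on $J$ and $z$ elsewhere. Then $y\in F_J(e)$ for $e=((Q-B)u^m)_J$. By (3.5),

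$$\|e\|\le\sigma\|u^m_J\|\le\sigma\sqrt{s/\gamma},$$

so (3.6) applies if $\varepsilon_1$ is small.

Let $a$ equal $x^{k_j}-x^m$ on $J$ and vanish elsewhere. Since $(y+a)_J\ge0$, we have $-w'a_J\le w'y_J$. By (3.6) and (3.7),

$$\begin{aligned}
f(y)-f(y+a)&=-w'a_J-(y-y')Ma-\tfrac12aMa\\
&\le w'y_J+C\|y-y'\|^2\ \le\ C\|u^m_J\|^2 .
\end{aligned}$$

Put $r_m=\sum_{l=m}^{k_j}\|u^l_J\|^2$. By (3.2) in block $j$, the left side is at least $\gamma r_{m+1}$. Thus $r_{m+1}\le C(r_m-r_{m+1})$, so $r_{m+1}\le\theta r_m$ with $\theta=C/(C+1)<1$. Hence

$$\|d_J\|\le\sum_{m\le k_j}\sqrt{r_m}\le\frac{\sqrt{r_1}}{1-\sqrt\theta}\le\frac{\sqrt{s/\gamma}}{1-\sqrt\theta}.$$

(b) Take $J=\{1,\dots,n\}$ and $y=z+u^1$. Then $y\in F_J(e)$ for $e=(Q-M)u^1$, and $\|u^1\|^2\le s/\gamma$. The point $y'$ of (3.6) solves the LCP and satisfies $\|z-y'\|\le C\sqrt s$. Moreover,

$$f(z)-f(y')=-h(x^1)+\tfrac12u^1(B-M)u^1+w'y+\tfrac12(y-y')M(y-y').$$

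Lemma 3.1(a), applied blockwise, gives $0\le-h(x^1)\le s$. Each remaining term is at most $Cs$ in absolute value. ∎

## 4. THE SWEEP RULE AND CONVERGENCE

We first strengthen Theorem 2.1 without restricting the sweep counts. The proof follows the error bound pattern of [Luo & Tseng92]. Lemma 3.2(a) is what permits unbounded counts.

**Theorem 4.1.** *(ASOR Convergence) Let $M$ be symmetric, let (2.1) and (2.2) hold, and let the sweep counts be arbitrary. Then Algorithm 2.1 stops at a solution of the LCP, or $f(z^i)\to-\infty$, or $\{z^i\}$ converges R-linearly to a solution. The second alternative is excluded if $\{z^i\}$ has an accumulation point, or if $M$ is positive semidefinite and the LCP is solvable.*

**Proof:**

Termination is covered by Lemma 3.1(b). The last sentence holds because $f(z^i)$ decreases and, in the convex case, solutions minimize $f$ on the orthant.

Suppose that $f(z^i)$ decreases to a finite limit $f_\infty$. Write $s^i,d^i,\lambda^i$ for the quantities at iteration $i$. By (3.4), $s^i\to0$. For large $i$, Lemma 3.2 provides solutions $y^i$ with $|f(z^i)-f(y^i)|\le Cs^i$.

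Two solutions $y,y'$ with the same support satisfy

$$f(y)-f(y')=\tfrac12\big((My+q)+(My'+q)\big)(y-y')=0.$$

Thus $f$ takes finitely many values on the solution set, and $f(y^i)=f_\infty$ for large $i$. For such $i$,

$$f(z^i)-f_\infty\le Cs^i\le4\nu C\big(f(z^i)-f(z^{i+1})\big).$$

Hence $f(z^i)-f_\infty$ and $s^i$ tend to zero geometrically.

By (3.4) again, $\lambda^is^i/2\le f(z^i)-f_\infty\le Cs^i$, so $\lambda^i\le2C$. Lemma 3.2(a) now gives $\|z^{i+1}-z^i\|\le2C^2\sqrt{s^i}$. Therefore $\{z^i\}$ converges R-linearly. The solutions $y^i$ have the same limit, and the solution set is closed. ∎

We now specify the sweep counts.

**Algorithm 4.1 ASOR with the Slope Rule**

Fix an integer $k\ge1$.

*Direction Generation.* Processor $j$ makes $k$ sweeps. It takes for $k_j$ the first $m\in\{1,\dots,k\}$ that maximizes

$$-g_{I_j}x^m_{I_j},$$

and reports $d_{I_j}=x^{k_j}_{I_j}$. Stop if $d=0$.

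*Step Generation.* As in Algorithm 2.1.

The rule costs one local scalar product per sweep and uses no constants of the problem. We also consider the *random rule*, in which each $k_j$ is uniformly distributed on $\{1,\dots,k\}$, given the past. Both rules guard against sweeps that circle back to their starting point. Random trajectory lengths serve the same purpose in hybrid Monte Carlo [Mackenzie89].

From now on $M$ is positive semidefinite and the LCP is solvable. Put $\delta(z)=f(z)-\min_{y\ge0}f(y)$. Let $\eta\ge0$ be a lower bound for the eigenvalues of $B$. Let $\mu>0$ and $0<\beta\le1$ be such that, for every $z\ge0$ with $f(z)\le f(z^0)$, some solution $\bar z$ satisfies

$$\mu\|z-\bar z\|^2\le2\delta(z),\qquad \beta\|z-\bar z\|_B^2\le2\delta(z). \tag{4.1}$$

Such numbers always exist. If $z^*$ is a solution and $w^*=Mz^*+q$, then

$$\delta(z)=w^*z+\tfrac12\|z-z^*\|_M^2 .$$

The solution set is therefore $\{y\ge0:My=Mz^*,\ w^*y\le0\}$. By [Hoffman52], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. The squared distance from $z$ to the solution set is thus $O(\delta(z)+\delta(z)^2)$, which gives (4.1). If $M$ is positive definite, one may take for $\mu$ and $\beta$ the least eigenvalues of $M$ and $B^{-1}M$.

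Define

$$G=\gamma+k\eta,\qquad T_0=\frac1\beta+\frac{\sigma^2}{k\mu G},\qquad T=T_0+\frac{\sigma}{\sqrt{\gamma G}}. \tag{4.2}$$

**Theorem 4.2.** *(Rate of Convergence) Let $M$ be symmetric and positive semidefinite, let the LCP be solvable, and let the constants be as in (2.1), (2.2), (4.1) and (4.2).*

*(a) Every iteration of Algorithm 4.1 satisfies*

$$\delta(z^{i+1})\le\Big(1-\frac1{128\,\nu T}\Big)\delta(z^i). \tag{4.3}$$

*Under the random rule, the same bound holds for the conditional expectation of $\delta(z^{i+1})$.*

*(b) If the limit $z^*$ of Algorithm 4.1 is strictly complementary, that is, $z^*+Mz^*+q>0$, then (4.3) holds with $T_0$ in place of $T$ for all large $i$.*

*(c) With no selection rule, every iteration of Algorithm 2.1 in which all $k_j\ge k$ satisfies*

$$\delta(z^{i+1})\le\Big(1-\frac1{32\,\nu T'}\Big)\delta(z^i),\qquad T'=\frac{1+\sigma/\gamma}{\beta}+\frac{\sigma^2}{k\mu\gamma}.$$

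**Proof:**

Let $z=z^i$, $\delta=\delta(z)$ and $v=\bar z-z$, with $\bar z$ as in (4.1). Convexity gives $\delta\le-gv$. We shall use the inequality $\sqrt{X\delta}\le X+\delta/4$ for $X\ge0$.

(a) Put $\bar s=\frac1k\sum_{m=1}^ks_m$. The slope rule gives $s\ge\bar s$. Under the random rule, $s$ has conditional expectation $\bar s$. By (3.4), it suffices to prove

$$\delta\le32\,T\bar s. \tag{4.4}$$

Substitute for $g$ from (3.1) and use $w^m\bar z\ge0$. For every $m$ this gives

$$\delta\le-gv\le w^mz+vBx^m+v(Q-B)u^m. \tag{4.5}$$

We average (4.5) before taking norms, so that the increments $u^m$ telescope, as in the usual analysis of averaged iterates. Use the weights

$$a_m=\frac{2(k+1-m)}{k(k+1)},\qquad m=1,\dots,k.$$

They sum to one and are at most $2/k$. For any scalars or vectors $b_m$,

$$\sum_m a_mb_m=\frac2{k(k+1)}\sum_{m=1}^k\sum_{l\le m}b_l. \tag{4.6}$$

By (3.3) and the Cauchy–Schwarz inequality, for $m\le k$,

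$$s_m\ge\Big(\frac\gamma m+\frac\eta2\Big)\|x^m\|^2\ge\frac G{2k}\|x^m\|^2. \tag{4.7}$$

From (3.3), (4.6) and (4.7) we obtain

$$\sum a_ms_m\le2\bar s,\qquad \sum a_m\|x^m\|_B^2\le4\bar s,$$

$$\sum a_m\|x^m\|^2\le\frac{4k\bar s}G,\qquad \sum a_m\|u^m\|^2\le\frac{2\bar s}{\gamma k},$$

$$\Big\|\sum a_mu^m\Big\|\le\frac2{k^2}\sum_m\|x^m\|\le\sqrt{\frac{8\bar s}{kG}} .$$

Together with (4.1), these estimates bound the last two terms of (4.5):

$$\sum a_m\,vBx^m\le\sqrt{\frac{8\bar s\delta}\beta}\le\frac{8\bar s}\beta+\frac\delta4,$$

$$\sum a_m\,v(Q-B)u^m\le\sqrt{\frac{16\sigma^2\bar s\delta}{k\mu G}}\le\frac{16\sigma^2\bar s}{k\mu G}+\frac\delta4 .$$

Consequently

$$\frac\delta2\le\sum a_mw^mz+\Big(\frac8\beta+\frac{16\sigma^2}{k\mu G}\Big)\bar s. \tag{4.8}$$

For the remaining term, (3.1) gives

$$w^mz=-w^mx^m=s_m-\|x^m\|_B^2-x^m(Q-B)u^m\le s_m+\sigma\|x^m\|\,\|u^m\|.$$

By the Cauchy–Schwarz inequality,

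$$\sum a_mw^mz\le2\bar s+\sqrt8\,\frac{\sigma\bar s}{\sqrt{\gamma G}} .$$

Insert this in (4.8). Since $\beta\le1$, we obtain $\delta/2\le16T\bar s$, which is (4.4).

(b) Let $w^*=Mz^*+q$. The vectors $x^m$ and $w^m$, $m\le k$, are continuous functions of $z$. At $z=z^*$ they equal $0$ and $w^*$.

Let $z$ be close to $z^*$. If $z^*_l>0$, then $(z+x^m)_l>0$, so $w^m_l=0$. If $z^*_l=0$, then $w^*_l>0$, so $w^m_l\le2w^1_l$. Thus, by (3.3),

$$w^mz\le2w^1z\le2\bar s\qquad(m\le k).$$

Now (4.8) gives $\delta\le32T_0\bar s$, and (3.4) completes the argument.

(c) Put $H=-h(x^k)$. Lemma 3.1(a), applied blockwise, gives $s\ge H$. By (3.2), there is an $m\le k$ with

$$\|u^m\|^2\le\frac H{\gamma k},\qquad \|x^m\|^2\le\frac{kH}\gamma,\qquad h(x^m)\ge-H .$$

Let $t=\beta/2$. Then $z+tv\ge0$, so $w^m(tv-x^m)=w^m(z+tv)\ge0$. Convexity of $h$ and (3.1) give

$$h(tv)\ge h(x^m)-\sigma\|u^m\|\big(t\|v\|+\|x^m\|\big).$$

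On the other hand, $-h(tv)\ge t\delta-t^2\delta/\beta=t\delta/2$. Therefore

$$\frac{t\delta}2\le\Big(1+\frac\sigma\gamma\Big)H+t\sqrt{\frac{2\sigma^2H\delta}{k\mu\gamma}}
\le\Big(1+\frac\sigma\gamma\Big)H+\frac{2t\sigma^2H}{k\mu\gamma}+\frac{t\delta}4 .$$

Hence $\delta\le8T'H\le8T's$, and (3.4) applies. ∎

Two special cases show the size of the improvement. By accuracy $\varepsilon\in(0,\frac12)$ we mean $\delta(z^i)\le\varepsilon\,\delta(z^0)$.

**Corollary 4.1.** *(Special Cases) Let $E=D^{-1}$ and $\omega=1$. The following hold for all $q$ and all $z^0\ge0$, with absolute implied constants.*

*(i) Let $M$ be positive definite with unit diagonal and least eigenvalue $\mu$, and let $p=1$. Algorithm 4.1 with $k=\lceil n^{2/3}/\mu\rceil$ reaches accuracy $\varepsilon$ in $O(n^{4/3}\mu^{-1}\log(1/\varepsilon))$ sweeps. If the solution is strictly complementary and $k=\lceil n/\mu\rceil$, then eventually $O(n/\mu)$ sweeps suffice for each halving of $\delta$.*

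*(ii) Let $M=\operatorname{tridiag}(-1,2,-1)$. Algorithm 2.1 with all $k_j\ge k$ reaches accuracy $\varepsilon$ in $O((pn+n^2/k)\log(1/\varepsilon))$ synchronizations.*

**Proof:**

In both cases $Q-B=-K^T$.

(i) The entries of $M$ have modulus at most one. We may take $\gamma=\frac12$, $\sigma=n$, $\beta=\nu=1$ and $\eta=\mu\le1$. The first choice of $k$ gives $T\le1+(1+\sqrt2)n^{2/3}$. The second gives $T_0\le2$. Apply Theorem 4.2(a) and (b), counting $k$ sweeps per iteration.

(ii) We may take $\gamma=\sigma=1$ and $\mu=4/(n+1)^2$. Since $2B-M$ is diagonally dominant, we may take $\nu=2$. The diagonal entries of $M^{-1}$ are at most $(n+1)/4$, so $y_l^2\le\frac{n+1}4\,yMy$ for all $y$ and $l$. Hence

$$yBy\le yMy+2(p-1)\max_ly_l^2\le\Big(1+\frac{p(n+1)}2\Big)yMy .$$

Thus $1/\beta=O(pn)$, and Theorem 4.2(c) applies. ∎

For the matrices in (i), the Gauss–Seidel method needs order $n^2/\mu$ sweeps per digit in the worst case, even when no constraint is active [Sun & Ye21]. In (ii), take $p\ge2$ equal blocks and $k=n/p$. Our bound then has order $pn$, while (1.1) has order $n^2$.

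## 5. WORST-CASE EXAMPLES

We show that both terms of $T_0$ are needed. The restriction $\beta\eta\le\mu\le\eta$ below is satisfied by the exact eigenvalue constants of every positive definite problem. The use of a perturbed matrix of ones is taken from [Sun & Ye21].

**Theorem 5.1.** *(Lower Bound) There is an absolute constant $c_0>0$ with the following property. Let $k,N$ be positive integers, and let $\sigma,\gamma,\eta,\mu,\beta$ be positive numbers with*

$$\gamma\le c_0\sigma,\qquad \eta\le c_0\sigma,\qquad \beta\eta\le\mu\le\eta,\qquad T_0>1152 .$$

*Then there are a positive definite LCP with two blocks, a positive diagonal matrix $\omega E$ and a point $z^0\ge0$ with $\delta(z^0)>0$, for which these constants are valid with $\nu=2$, such that*

$$\delta(z^i)\ge\frac12\Big(1-\frac{1152}{T_0}\Big)^i\delta(z^0),\qquad 0\le i\le N. \tag{5.1}$$

*This holds for Algorithm 4.1, and for every run of Algorithm 2.1 with $k_1=k_2\le k$ at each iteration. If $\mu=\eta$, it holds for all counts $k_1,k_2\le k$.*

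**Proof:**

Multiplying $M$, $q$ and $(\omega E)^{-1}$ by a positive number leaves the iterates unchanged. It multiplies $\sigma,\gamma,\eta,\mu$ by that number and leaves $T_0$ unchanged. We may therefore assume $\sigma=3$. We take $c_0\le1/6$, so that $\gamma,\eta\le\frac12$.

*Case 1: $1/\beta\ge T_0/2$.* Put $\rho=1-\beta$ and

$$M=c\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix},\qquad q=0,\qquad \omega E=c^{-1}I,\qquad z^0=(1,\rho).$$

Here $Q=B$, and all the constants are valid when $c$ is large. One sweep solves each block problem exactly, so the sweep counts are irrelevant. The second component of the gradient vanishes at $z^0$, and the line search gives $z^1=\rho(\rho,1)$. By symmetry and induction, $\delta(z^i)=\rho^{2i}\delta(z^0)$. Finally, $\rho^2\ge1-2\beta\ge1-4/T_0$.

*Case 2: $9/(k\mu G)\ge T_0/2$.* Each block has three core variables and $N$ auxiliary variables. Put $\rho=1-\mu/\eta$ and $A=\mathbf 1\mathbf 1^T+\eta I\in\mathbb R^{3\times3}$. On the six core variables let

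$$M=\begin{bmatrix}A&-\rho A\\-\rho A&A\end{bmatrix},\qquad (\omega E)^{-1}=\Big(\gamma+\frac{1+\eta}2\Big)I .$$

The auxiliary variables are uncoupled and have diagonal entry $1$ in $M$. In each block, their entries of $\omega E$ are the same distinct numbers $\theta_1,\dots,\theta_N\in[\frac12,1)$.

On the core of either block,

$$Q=\gamma I+\tfrac12A+S,\qquad S=\frac12\begin{bmatrix}0&-1&-1\\1&0&-1\\1&1&0\end{bmatrix},\qquad \|Q-A\|\le1+\sqrt3 .$$

On the auxiliary variables the entries of $Q$ lie in $(1,2]$. So (2.1) holds. In the semidefinite order, $B\succeq\eta I$ and $(\mu/\eta)B\preceq M\preceq2B$. Hence (2.2) and (4.1) hold as well.

Let $\bar z$ equal a large number $t$ on the core variables and zero on the others. Put $q=-M\bar z$, so that $\delta(z)=\frac12\|z-\bar z\|_M^2$. In both blocks, start with the same core error $y^0\ne0$, chosen below. Give all auxiliary variables a common positive value, so small that they contribute at most half of $\delta(z^0)$. The blocks are identical, so Algorithm 4.1 always chooses $k_1=k_2$.

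*The steps are at most 2.* After $m$ sweeps and a step $\lambda$, auxiliary variable $l$ has been multiplied by

$$1-\lambda\big(1-(1-\theta_l)^m\big).$$

While one of these variables is positive, feasibility forces $\lambda\le2$. The factors are distinct, so each iteration annihilates at most one auxiliary variable in each block. Thus $0<\lambda\le2$ in the first $N$ iterations.

*The core iteration is linear.* For large $t$, every point with $\delta(z)\le\delta(z^0)$ has positive core components. The sweeps of one block, with the other block fixed, do not increase $f$. Hence $w^m$ vanishes on the core. Put $R=I-Q^{-1}A$. By (3.1), an iteration with count $m$ changes the core error $y$ of each block to

$$y-\lambda\frac\mu\eta(I-R^m)y. \tag{5.2}$$

If $\mu=\eta$, the blocks are uncoupled, and (5.2) holds in each block with its own count.

*The matrix $R$ has a slowly rotating mode.* With $u=\gamma-\xi\eta$, direct expansion gives

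$$\eta\det(\gamma I+S-\xi A)=\eta u\big(u^2+\tfrac34\big)+(u-\gamma)\big(3u^2+\tfrac14\big).$$

At $\gamma=\eta=0$, the cubic on the right has a root with imaginary part $1/\sqrt{12}>\frac14$. By continuity of roots, it has a root with $\operatorname{Im}u\ge\frac14$ if $c_0$ is small. For the corresponding $\xi$, there is a complex vector $b\ne0$ with $(\gamma I+S)b=\xi Ab$. Since $S$ is skew,

$$0<\operatorname{Re}\xi=\frac{\gamma\, b^*b}{b^*Ab}\le\frac\gamma\eta,\qquad |\operatorname{Im}\xi|\ge\frac1{4\eta}.$$

Now $Qb=(\xi+\frac12)Ab$. Hence $\tau=1-(\xi+\frac12)^{-1}$ is an eigenvalue of $R$, and

$$|\tau|<1,\qquad |1-\tau|\le4\eta,\qquad \operatorname{Re}(1-\tau)=\big(\operatorname{Re}\xi+\tfrac12\big)|1-\tau|^2 .$$

Use $1-\tau^m=(1-\tau)\sum_{l<m}\tau^l$ and $|\tau^l-1|\le l|1-\tau|$. For $m\le k$ we get

$$\begin{aligned}
\operatorname{Re}(1-\tau^m)&\le m\operatorname{Re}(1-\tau)+\frac{m(m-1)}2|1-\tau|^2\\
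&=\Big(m\operatorname{Re}\xi+\frac{m^2}2\Big)|1-\tau|^2\ \le\ 16k\eta G .
\end{aligned}$$

*Conclusion.* Let $\ell$ be a left eigenvector of $R$ for $\tau$. Scale it so that the maximum of $|\ell y|/\|y\|_A$ over real $y\ne0$ is one, and let $y^0$ attain this maximum. By (5.2), each of the first $N$ iterations multiplies $|\ell y|^2$ by

$$\Big|1-\lambda\frac\mu\eta(1-\tau^m)\Big|^2\ge1-2\lambda\frac\mu\eta\operatorname{Re}(1-\tau^m)\ge1-64k\mu G\ge1-\frac{1152}{T_0}.$$

The core of each block contributes $\frac{\mu}{2\eta}\|y\|_A^2\ge\frac{\mu}{2\eta}|\ell y|^2$ to $\delta$, with equality at the start. The cores account for at least half of $\delta(z^0)$, so (5.1) follows. ∎

Within the range of Theorem 5.1, the slope rule is therefore worst-case optimal up to a constant factor, among the rules covered there, whenever $T=O(T_0)$. This is the case if $\beta\le\gamma/\sigma$, and also if $k\mu\sqrt G\le\sigma\sqrt\gamma$.

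The two bounds also separate ASOR from GPSOR in total work. Take $\beta=1$ and $\mu=\eta\le\gamma$, with $\sigma/\gamma$ large. By Theorem 5.1 with $k=1$, GPSOR can need order $\sigma^2/(\gamma\mu)$ sweeps per digit. With $k=\lceil\sigma^{2/3}\gamma^{1/3}/\mu\rceil$, Theorem 4.2(a) bounds the sweeps per digit by $O(\sigma^{4/3}\gamma^{-1/3}/\mu)$ on the same class of problems. The saving is a factor of order $(\sigma/\gamma)^{2/3}$.

We have not determined whether the factor $\nu$, or the term $\sigma/\sqrt{\gamma G}$ away from a strictly complementary solution, is necessary. The numerical constants have not been optimized, and the slope rule has not been tested computationally.
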